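# TiltedPlanner: a constant-factor optimal matrix mechanism for k-way generalized marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized marginals combine equality, range and prefix-sum predicates on a few attributes at a time. Two matrix mechanisms for them, ResidualPlanner+ and the Kronecker strategies of HDMM, have been observed to trade places as the number $k$ of attributes per query grows. We ask how far each is from the optimum, and whether one scalable mechanism can be nearly optimal on both sides of this crossover.

For the workload of all $k$-way (or all $\le k$-way) generalized marginals on $d$ attributes, with arbitrary per-attribute queries, we determine the optimal total variance of Gaussian matrix mechanisms up to an absolute constant. The formula uses only single-attribute quantities. It is attained by TiltedPlanner, a mechanism whose running time is polynomial in the size of the requested tables.

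We also show that the best Kronecker strategy is within a factor $e^kk!/k^k\approx\sqrt{2\pi k}$ of optimal, and that this factor is sharp. On prefix sums, ResidualPlanner+ and its successor QuerySmasher lose a factor exponential in $k$. As a result, the crossover point stays bounded as $d$ grows.

## 1 Introduction

A generalized marginal is a table of counts in which each attribute has its own type of query. For example, a table on (age, income, race) may provide two-dimensional prefix sums on age and income for each race. A standard task in differential privacy is to release all such tables on $k$ out of $d$ attributes.

Matrix mechanisms [12] provide unbiased answers by adding noise to a set of strategy queries. Finding the best strategy directly takes time exponential in $d$, so scalable methods restrict its form. The $\mathrm{OPT}_\otimes$ template of HDMM [13] uses one Kronecker product. ResidualPlanner+ [5] and QuerySmasher [4] use mutually orthogonal residual queries, which are optimal for ordinary marginals [16].

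He et al. [5, Section 9.4] found that neither form dominates. On prefix sums, ResidualPlanner+ was more accurate for small $k$. HDMM overtook it at $k=3$, $4$ and $7$ in experiments with $d=5$, $10$ and $20$. This raises a question that a comparison of the two methods cannot settle: *what does the optimal mechanism do around the crossover, and can a scalable mechanism keep up with it for every $k$?*

Our contributions are as follows.

1. **The optimal error.** We give a formula for the optimal total variance that is correct up to an absolute constant (Theorem 3). The constant does not depend on $k$, $d$, the domain sizes or the query types, and every attribute may be different.
2. **TiltedPlanner.** We give a scalable mechanism that attains this formula (Theorems 3 and 4). It uses residual queries with a workload-dependent center. For identical attributes and $k=o(\sqrt d)$, it is within $1+o(1)$ of optimal.
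3. **A sharp guarantee for Kronecker strategies.** The best one loses at most $e^kk!/k^k$ (Theorem 1). For identical attributes it loses a factor of order $\min\{\sqrt k,\sqrt{d/k}\}$ (Theorem 5).
4. **The crossover.** On prefix sums over $n\ge3$ values, the best Kronecker strategy beats ResidualPlanner+ and QuerySmasher once $k$ exceeds a threshold that does not depend on $d$ (Theorem 6). At $k\approx\sqrt d$, TiltedPlanner improves on all three by a factor of order at least $d^{1/4}$.

Section 2 gives notation and Section 3 discusses related work. Section 4 presents the mechanism and its guarantees, Section 5 analyzes the crossover, and Section 6 concludes. Proofs omitted from the main text are in the appendix.

## 2 Preliminaries

A record has $d$ attributes, and attribute $i$ takes $n_i\ge2$ values. A dataset is a vector $\mathbf x$ of $\prod_i n_i$ counts. As in [5], attribute $i$ has an $m_i\times n_i$ *base matrix* $\mathbf W_i$ whose row space contains $\mathbf 1^T$. The generalized marginal on a set $A$ of attributes is
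$$\mathbf Q_A=\mathbf V_1\otimes\cdots\otimes\mathbf V_d,\qquad \mathbf V_i=\mathbf W_i\text{ if }i\in A,\qquad \mathbf V_i=\mathbf 1^T\text{ otherwise}.$$

The *$k$-way workload* stacks the $\mathbf Q_A$ with $|A|=k$, and the *$\le k$-way workload* stacks those with $|A|\le k$. We write $\mathbf Q$ for either matrix. We assume $1\le k<d$, since for $k=d$ both workloads are single Kronecker products and HDMM is optimal.

Rescaling the $\mathbf W_i$ gives importance weights of product form. This covers the equi-weighted, cell-size and square-root objectives of [5, Section 6.2].

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless they carry a subscript. We write $\|\cdot\|_p$ for the Schatten $p$-norm and $\dagger$ for the pseudo-inverse.

**Table 1: Table of Notation**

| Symbol | Meaning |
|---|---|
| $\mathrm{OPT}$ | Least total variance for $\mathbf Q$ at privacy cost 1 |
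| $t$ | The tilt, a scalar shared by all attributes |
| $\mathbf B_i,\ \mathbf\Lambda_i$ | Strategy and normalized error covariance for attribute $i$ |
| $r_i,\ q_i$ | Shares of that error on the total count and on $\mathbf W_i$ |
| $Z,\ V,\ J,\ w$ | Quantities in the formula for $\mathrm{OPT}$ |
| $b(d,k)$ | $\binom dk(k/d)^k(1-k/d)^{d-k}$ |

### 2.1 Differential Privacy

Neighboring datasets differ by adding or removing one record.

**Definition 1 (Linear Gaussian Mechanism).** The mechanism with strategy $\mathbf B$ releases $\mathbf B\mathbf x+\mathcal N(\mathbf 0,\mathbf I)$. Its privacy cost $pcost$ is the largest squared column norm of $\mathbf B$.

This mechanism satisfies $(pcost/2)$-zCDP and $\sqrt{pcost}$-Gaussian DP (see [5]). Correlated noise adds no generality because it can be whitened. We compare all mechanisms at privacy cost 1.

### 2.2 Matrix Mechanism

If $\mathbf Y=\mathbf L\mathbf B$, then multiplying the noisy output by $\mathbf L$ gives an unbiased estimate of $\mathbf Y\mathbf x$. Its *loss*, the sum of the variances, is $\|\mathbf L\|_F^2$. Let $\gamma(\mathbf Y)^2$ be the least loss at privacy cost 1, so that $\mathrm{OPT}=\gamma(\mathbf Q)^2$.

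We use a known duality (see [2, 14] for versions of it). For a probability vector $p$ on the columns, let $\mathbf D_p=\mathrm{diag}(p)$. The uniform $p$ gives the SVD bound [11].

**Lemma 1.** *Let $\mathbf Y\neq\mathbf 0$ and $\gamma=\gamma(\mathbf Y)$.*

1. *$\gamma=\max_p\|\mathbf Y\mathbf D_p^{1/2}\|_1$.*
2. *The matrix $\mathbf C=\mathbf Y\mathbf D_p\mathbf Y^T$ is the same for every maximizer $p$, and it is continuous in $\mathbf Y$.*
3. *Let $\mathbf\Lambda=\mathbf C^{1/2}/\gamma$, which has trace 1, and $\mathbf B=(\gamma\mathbf\Lambda^{1/2})^\dagger\mathbf Y$. Then $\mathbf Y=\gamma\mathbf\Lambda^{1/2}\mathbf B$. The columns of $\mathbf B$ have norm at most 1, with equality on the support of every maximizer.*

Taking products of factorizations and of distributions shows that $\gamma$ is multiplicative under $\otimes$.

## 3 Additional Related Work

ResidualPlanner [16] is exactly optimal for ordinary marginals. Lebeda, Nikolov and Tang [10] extend exact optimality to circulant base matrices. For prefix sums, they prove upper and lower bounds that converge as the numerical domain sizes tend to infinity. These works allow arbitrary weights on the sets $A$ but need special base matrices. We allow arbitrary base matrices of any size but need product weights.

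QuerySmasher [4] solves the subproblem in each residual space optimally and so dominates ResidualPlanner+. HDMM [13] can be checked against the SVD bound on individual workloads. We know of no earlier scalable mechanism for general base matrices whose approximation ratio is bounded independently of $k$.

Several of our ingredients come from elsewhere. Nikolov and Tang [14] optimize over shifts of the data domain, and our $\gamma_*$ in Section 5 is their $\Gamma_2$. Lebeda [9] combines a noisy total with shifted one-way counts. Estimating one coefficient of a product by optimizing a tilt is the classical saddle-point idea, which also underlies Gurvits's capacity bounds [3]. Our $J$ is the skew information of Wigner and Yanase [15].

## 4 TiltedPlanner

We first describe the single-attribute problems that TiltedPlanner solves, and the Kronecker strategy they produce. We then split that strategy into base mechanisms and tune their noise. We finish with computational complexity.

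### 4.1 Single-Attribute Problems

For $t>0$, let
$$\mathbf Y_i(t)=\begin{bmatrix}\mathbf 1^T\\ \sqrt t\,\mathbf W_i\end{bmatrix},\qquad g_i(t)=\gamma(\mathbf Y_i(t)).$$
Lemma 1 gives $\mathbf Y_i=g_i\mathbf\Lambda_i^{1/2}\mathbf B_i$. Give the top row the index 0, and let $\mathbf P_0=\mathbf e_0\mathbf e_0^T$ and $\mathbf P_1=\mathbf I-\mathbf P_0$. Define
$$r_i=\mathbf\Lambda_i[0,0],\qquad q_i=1-r_i,\qquad J_i=r_i-\big(\mathbf\Lambda_i^{1/2}[0,0]\big)^2,$$
$$a_i=\frac1{g_i^2r_i},\qquad \psi_i=\frac{\mathbf\Lambda_i^{1/2}\mathbf e_0}{\sqrt{r_i}}.$$

**Lemma 2.**

1. *The function $q_i(t)$ is continuous and nondecreasing, with limits 0 and 1 as $t\to0$ and $t\to\infty$. For all $u,t>0$, $\ g_i(u)^2\ge(u/t)^{q_i(t)}g_i(t)^2$.*
2. *The vector $\psi_i$ has norm 1, $\ \psi_i^T\mathbf B_i=\sqrt{a_i}\,\mathbf 1^T$, and $\psi_i^T\mathbf\Lambda_i\psi_i=a_i$.*
3. *$0\le J_i\le r_iq_i$ and $J_i\le a_i-r_i\le2J_i/r_i$.*

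We now fix the tilt $t$ and a number $\theta\in[0,1]$.

- For the $k$-way workload, choose $t$ with $\sum_iq_i(t)=k$, and set $\theta=0$.
- For the $\le k$-way workload, take $t=1$ if $\sum_iq_i(1)\le k$. Otherwise choose $t<1$ with $\sum_iq_i(t)=k$. Set $\theta=t$.

For integers $j\le k$ let $\omega(j)=\theta^{k-j}$, with $0^0=1$. For $j>k$ let $\omega(j)=0$. Put
$$Z=t^{-k}\prod_ig_i^2,\qquad \mathbf\Lambda=\bigotimes_i\mathbf\Lambda_i,\qquad \mathbf B=\bigotimes_i\mathbf B_i.$$

The rows of $\bigotimes_i\mathbf Y_i$ form the blocks $t^{|A|/2}\mathbf Q_A$, one for each set $A$. Let $\mathbf\Omega$ be the diagonal matrix that equals $\omega(|A|)$ on block $A$. Up to zero rows and the order of the rows,
$$\mathbf Q=t^{-k/2}\,\mathbf\Omega^{1/2}\bigotimes_i\mathbf Y_i=\sqrt Z\,\mathbf\Omega^{1/2}\mathbf\Lambda^{1/2}\mathbf B.\tag{1}$$

### 4.2 Accuracy of the Kronecker Strategy

The diagonal of $\mathbf\Lambda$ is a product distribution on the rows. Under it, $|A|$ is a sum $N=\sum_iN_i$ of independent Bernoulli($q_i$) variables. This turns the loss of $\mathbf B$ into a question about independent trials.

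**Theorem 1.** *For either workload, the strategy $\mathbf B$ has privacy cost at most 1 and achieves the loss*
$$Z\,\mathbb E\,\omega(N)\ \le\ \frac{\mathrm{OPT}}{b(d,k)}\ \le\ \frac{e^kk!}{k^k}\,\mathrm{OPT}\ \le\ e\sqrt k\;\mathrm{OPT}.$$

*Proof.* Column norms multiply under $\otimes$. By (1), the loss is $Z\,\mathrm{tr}(\mathbf\Omega\mathbf\Lambda)=Z\,\mathbb E\,\omega(N)$.

Apply Lemma 1 to $\mathbf Q$ with the product of the single-attribute maximizers $p_i$. Since $\mathbf Y_i\mathbf D_{p_i}\mathbf Y_i^T=g_i^2\mathbf\Lambda_i^2$ and $0\le\omega\le1$,
$$\mathrm{OPT}\ \ge\ Z\|\mathbf\Omega^{1/2}\mathbf\Lambda\|_1^2\ \ge\ Z\big(\mathrm{tr}\,\mathbf\Omega^{1/2}\mathbf\Lambda\big)^2\ \ge\ Z\big(\mathbb E\,\omega(N)\big)^2.\tag{2}$$
So it suffices to show $\mathbb E\,\omega(N)\ge b(d,k)$.

Hoeffding [6, Theorem 5] proved that a sum of $d$ independent Bernoulli variables with integer mean $k$ equals $k$ with probability at least $b(d,k)$. This settles the case $\mathbb EN=k$. If $\mathbb EN<k$, then $\mathbb E\,\omega(N)=\Pr[N\le k]$, and raising the $q_i$ until the mean is $k$ only lowers this probability.

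Appending trials that always fail, and letting their number grow, gives $b(d,k)\ge k^ke^{-k}/k!$ by the same theorem. The last inequality is Stirling's bound. ∎

### 4.3 Base Mechanisms and Reconstruction

The strategy $\mathbf B$ also spends privacy budget on tables whose order is far from $k$. To recover this budget, we split $\mathbf B$ into orthogonal pieces and rescale them.

For each $i$, choose a vector $\phi_i$ that is zero or has norm 1. Let $\mathbf\Pi_{i,1}=\phi_i\phi_i^T$ and $\mathbf\Pi_{i,0}=\mathbf I-\mathbf\Pi_{i,1}$. For a function $f\ge0$ on the integers, let
$$\mathbf F=\sum_{\beta\in\{0,1\}^d}f\Big(\sum_i\beta_i\Big)\bigotimes_i\mathbf\Pi_{i,\beta_i}.$$
The mechanism $\mathcal M_{\phi,f}$ uses the strategy $\mathbf F^{1/2}\mathbf B$. It reconstructs the answers with $\sqrt Z\,\mathbf\Omega^{1/2}\mathbf\Lambda^{1/2}(\mathbf F^{1/2})^\dagger$.

Define independent pairs of bits $(N_i,K_i)$ by
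$$\Pr[N_i=\alpha,\ K_i=\beta]=\|\mathbf P_\alpha\mathbf\Lambda_i^{1/2}\mathbf\Pi_{i,\beta}\|_F^2,$$
and let $K=\sum_iK_i$. The law of $N$ is the same as before. For a record $x$, let $K^x$ be a sum of independent Bernoulli variables with means $(\phi_i^T\mathbf B_i\mathbf e_{x_i})^2$.

**Theorem 2.** *Suppose that, almost surely, $f(K)>0$ whenever $\omega(N)>0$. Then $\mathcal M_{\phi,f}$ is unbiased and, with $0/0=0$,*
$$\text{loss}=Z\,\mathbb E\,\frac{\omega(N)}{f(K)},\qquad pcost\le\max_x\mathbb E f(K^x).$$

The main choice is $\phi_i=\psi_i$. By Lemma 2, the two pieces of $\mathbf B_i$ are then a multiple of the total count and a new subtraction matrix
$$\mathbf{Sub}_i=(\mathbf I-\psi_i\psi_i^T)\mathbf B_i.$$
With this choice, $\mathcal M_{\phi,f}$ runs one base mechanism for each set $A$. It applies $\mathbf{Sub}_i$ to the attributes in $A$ and sums out the rest. Since
$$\mathbf P_0\mathbf\Lambda_i^{1/2}(\mathbf I-\psi_i\psi_i^T)=\mathbf 0,\tag{3}$$
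the answer to $\mathbf Q_S$ uses only the base mechanisms with $A\subseteq S$. The others need not be run.

**Remark 1.** This is the structure of ResidualPlanner+, with one change. The vector $\mathbf c_i=\sqrt{a_i}\,\mathbf B_i^\dagger\psi_i$ satisfies $\mathbf 1^T\mathbf c_i=1$ and $\mathbf{Sub}_i\mathbf c_i=\mathbf 0$. ResidualPlanner+ always uses the center $\mathbf c_i=\mathbf 1/n_i$, while ours moves with the tilt.

### 4.4 Optimizing the Noise Scales

Define
$$V=\sum_ir_iq_i,\qquad J=\sum_iJ_i,\qquad \tau=\sqrt{1+V},\qquad w=\min\Big\{\frac1{1-\theta},\,\tau\Big\},\qquad s=w+\sqrt J.$$
Call attribute $i$ *light* if $r_i\ge1/4$ and *heavy* otherwise. A heavy attribute is *rigid* if $J_i\le r_i/100$.

**Algorithm 1: TiltedPlanner selection**

1. Find the tilt $t$ and the quantities of Section 4.1.
2. Form the first candidate, with $\phi_i=\psi_i$ for all $i$ and $f(j)=\sqrt{\mathbb E[\omega(N)\mid K=j]}$. Set $f=0$ outside the support of $K$.
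3. If $\tau>20s$, form a second candidate. Take $\phi_i=\psi_i$ for light attributes, $\phi_i=\mathbf e_0$ for rigid ones, and $\phi_i=\mathbf 0$ for the rest. Take $f(j)=\big(1+(j-\mathbb EK)^2/s^2\big)^{-1}$.
4. Divide each $f$ by $\max_x\mathbb Ef(K^x)$, and return the candidate with the smaller loss.

Let $\mathrm{TP}$ be the resulting loss. For the first candidate, every $K^x$ has the law of $K$ by Lemma 2. Theorem 2 and Jensen's inequality then give
$$\mathrm{TP}\ \le\ Z\Big(\mathbb E\sqrt{\mathbb E[\omega(N)\mid K]}\Big)^2\ \le\ Z\,\mathbb E\,\omega(N).\tag{4}$$
So TiltedPlanner inherits the explicit guarantee of Theorem 1. Our main result removes the dependence on $k$.

**Theorem 3.** *For all base matrices, all $1\le k<d$, and both workloads,*
$$\mathrm{OPT}\ \asymp\ \mathrm{TP}\ \asymp\ Z\,\frac{w\,(w+\sqrt J)}{1+V},$$
*with absolute constants. In particular, for the $k$-way workload,*
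$$\mathrm{OPT}\ \asymp\ \frac{1+\sqrt J}{1+V}\ \min_{u>0}\ u^{-k}\prod_{i=1}^dg_i(u)^2 .$$

### 4.5 Computational Complexity

Selection is a bisection on $t$. Each step solves $d$ single-attribute convex problems of the kind that HDMM and ResidualPlanner+ already use. Throughout, we work in exact real arithmetic and treat the output of this low-dimensional step as exact. Let $size=\sum_{|A|=k}\prod_{i\in A}\max\{m_i,n_i\}$.

**Theorem 4.** *Given the output of Step 1, the rest of selection, the measurement and the reconstruction take time polynomial in $size$ and the number of records. The first candidate reads only marginals on at most $k$ attributes. The second reads only marginals on at most $7k/3$ attributes.*

## 5 Using TiltedPlanner to Explain the Accuracy Crossover

We now take the setting of the crossover experiments in [5]. The workload is $k$-way, and every attribute has $n$ values and the same base matrix $\mathbf W$, whose columns are not all equal. Let
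$$\gamma_*=\max_p\ \mathrm{tr}\,\mathrm{Cov}_p^{1/2},$$
where $\mathrm{Cov}_p$ is the covariance matrix of a column of $\mathbf W$ drawn from $p$.

### 5.1 Kronecker Strategies

Let $\mathrm{KRON}$ be the least loss of any strategy that is a Kronecker product of single-attribute strategies. This is the best result that $\mathrm{OPT}_\otimes$ can return.

**Theorem 5.** *We have $\mathrm{KRON}=Z\,b(d,k)$, and the following hold.*

1. *For all $1\le k<d$, $\ \mathrm{KRON}/\mathrm{OPT}\asymp_{\mathbf W}\min\{\sqrt k,\sqrt{d/k}\}$.*
2. *For $k\le\sqrt d$, $\ Z\,b(d,k)^2\le\mathrm{OPT}\le\mathrm{TP}\le\big(1+O_{\mathbf W}(k/\sqrt d)\big)\,Z\,b(d,k)^2$.*
3. *For fixed $k$ and $d\to\infty$, $\ \mathrm{OPT}\sim\binom dk^2\gamma_*^{2k}$ and $\mathrm{KRON}/\mathrm{OPT}\to e^kk!/k^k$.*

Thus the factor $e^kk!/k^k$ in Theorem 1 is sharp for every such $\mathbf W$.

### 5.2 Uniformly Centered Residuals

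Let $\mathrm{RP}$ be the least loss of ResidualPlanner+ over all strategy replacements and noise scales. Put
$$\mathbf W_\circ=\mathbf W(\mathbf I-\mathbf 1\mathbf 1^T/n),\qquad\gamma_\circ=\gamma(\mathbf W_\circ),\qquad\nu=\|\mathbf W\mathbf 1/n\|.$$

**Lemma 3.** *Both $\mathrm{RP}$ and the loss of QuerySmasher equal*
$$\Bigg(\sum_{j=0}^k\binom dj\binom{d-j}{k-j}^{1/2}\gamma_\circ^{\,j}\,\nu^{k-j}\Bigg)^2.$$

**Theorem 6.** *Let $\mathbf W$ be the prefix-sum matrix on $n\ge3$ values.*

1. *There is a constant $c_n>0$ such that $\mathrm{RP}/\mathrm{KRON}\ge e^{c_nk}/(e\sqrt k)$ for all $1\le k<d$.*
2. *We have $\gamma_\circ>\gamma_*$. For fixed $k$ and $d\to\infty$,*
$$\frac{\mathrm{RP}}{\mathrm{OPT}}\to\Big(\frac{\gamma_\circ}{\gamma_*}\Big)^{2k},\qquad \frac{\mathrm{RP}}{\mathrm{KRON}}\to\Big(\frac{\gamma_\circ}{\gamma_*}\Big)^{2k}\frac{k^k}{e^kk!}.$$
3. *For $n=3$, $(\gamma_\circ/\gamma_*)^2=256/243$. The second limit is below 1 for $k\le56$ and above 1 for $k\ge57$.*

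The two methods lose accuracy for different reasons. ResidualPlanner+ uses the wrong center, which costs a small factor for every attribute in a query. A Kronecker strategy cannot concentrate its budget on tables of order $k$, which costs at most about $\sqrt{2\pi k}$ in total. The first cost eventually dominates, however large $d$ is. The threshold can be large, which is consistent with the good performance of ResidualPlanner+ on low-order tables in [5].

## 6 Conclusion and Future Work

We determined the optimal total variance for $k$-way and $\le k$-way generalized marginals up to an absolute constant, and gave a scalable mechanism that attains it. The same analysis gives the sharp approximation ratio of Kronecker strategies and explains their crossover with ResidualPlanner+.

We have not optimized the constant in Theorem 3, and Theorem 1 is the better explicit bound for small $k$. We have also not evaluated TiltedPlanner experimentally. Our results do not cover the maximum-variance objective or arbitrary weights on attribute sets.

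## References

1. J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1964.
2. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
3. L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.* 15, 2008.
4. G. He, Y. Xiao, J. Bai, X. Gu, Z. Ding, W. Yin, D. Kifer. Accurate and scalable matrix mechanisms via divide and conquer. arXiv:2604.00868.
5. G. He, Y. Xiao, L. Toksoz, Z. Ding, D. Zhang, D. Kifer. ResidualPlanner+: a scalable matrix mechanism for marginals and beyond. arXiv:2305.08175.
6. W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 1956.
7. R. A. Horn, C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.
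8. K. Jogdeo, S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.* 39, 1968.
9. C. J. Lebeda. Better Gaussian mechanism using correlated noise. *SOSA*, 2025.
10. C. J. Lebeda, A. Nikolov, H. Tang. Weighted Fourier factorizations: optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499.
11. C. Li, G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. *ICDT*, 2013.
12. C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. *VLDB J.* 24, 2015.
13. R. McKenna, G. Miklau, M. Hay, A. Machanavajjhala. HDMM: optimizing error of high-dimensional statistical queries under differential privacy. arXiv:2106.12118.
14. A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.
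15. E. P. Wigner, M. M. Yanase. Information contents of distributions. *Proc. Natl. Acad. Sci. USA* 49, 1963.
16. Y. Xiao, G. He, D. Zhang, D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*, 2023.

## Appendix A. A Run-through of TiltedPlanner

Take two binary attributes, $\mathbf W_i=\mathbf I_2$, and the 1-way workload. By symmetry the uniform $p$ is a maximizer, so $g_i(t)=\sqrt{1+t/2}+\sqrt{t/2}$.

At $t=2/3$ we have $g_i^2=3$, and $\mathbf\Lambda_i$ has eigenvalues $\frac23,\frac13,0$. The squared components of $\mathbf e_0$ along the eigenvectors are $\frac34,0,\frac14$. Hence $r_i=q_i=\frac12$, so this is the required tilt. Also $a_i=\frac23$, $J_i=\frac18$ and $Z=13.5$.

The Kronecker strategy has loss $Z/2=6.75$. For the first candidate, $(N_i,K_i)$ equals $(0,1)$, $(1,1)$ and $(1,0)$ with probabilities $\frac12$, $\frac16$ and $\frac13$. Equation (4) gives
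$$13.5\Big(\sqrt{\tfrac49\cdot\tfrac16}+\sqrt{\tfrac49\cdot\tfrac13}\Big)^2=(1+\sqrt2)^2\approx5.83.$$
This is the loss of ResidualPlanner, which is optimal here. The lower bound (6) below equals $5.4$.

## Appendix B. Optimality Proof of TiltedPlanner

This section proves Theorem 3. For the lower bound, we improve (2) by interpolating between Schatten norms. This leaves a quantity that is a probability for a two-dimensional random walk. For the upper bound, we show that $N+K$ has variance $O(J)$. The budget can therefore be restricted to a window of about $s$ values of $K$, instead of about $\tau$ values.

### B.1 Sums of Independent Trials

Let $X$ be a sum of independent Bernoulli variables, with variance $v$. Write $h(y)=1-\cos y$. Then $|\mathbb Ee^{\mathrm iyX}|\le e^{-vh(y)}$, so
$$\max_j\Pr[X=j]\ \le\ \frac1{2\pi}\int_{-\pi}^{\pi}e^{-vh(y)}\,dy\ \lesssim\ (1+v)^{-1/2}.\tag{5}$$
If $\mathbb EX$ is an integer $k$, then $X$ is unimodal with mode $k$ [1], and $k$ is a median of $X$ [8].

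Define independent pairs of bits $(N_i,N_i')$ by
$$\Pr[N_i=\alpha,\ N_i'=\beta]=\|\mathbf P_\alpha\mathbf\Lambda_i^{1/2}\mathbf P_\beta\|_F^2,$$
and let $N'=\sum_iN_i'$. The outcomes $00,01,10,11$ have probabilities $r_i-J_i,\ J_i,\ J_i,\ q_i-J_i$.

**Lemma 4.** *(a) $\mathbb E\,\omega(N)\asymp w/\tau$. (b) For all $j,j'$, $\ \Pr[N=j,\,N'=j']\lesssim1/(\tau\sqrt{1+J})$.*

*Proof.* (a) The upper bound follows from $\omega\le1$ and (5).

For the lower bound, first let $\theta=1$. Then $w=\tau$ and $\mathbb EN\le k$. Raising the mean to $k$ shows that $\mathbb E\,\omega(N)=\Pr[N\le k]\ge\frac12$.

Now let $\theta<1$, so that $\mathbb EN=k$, and put $\ell=\lceil2\tau\rceil$. The median property and Chebyshev's inequality give $\Pr[k-\ell<N\le k]\ge\frac14$. Both $\omega(j)$ and $\Pr[N=j]$ are nondecreasing on this interval. Chebyshev's sum inequality therefore gives
$$\mathbb E\,\omega(N)\ \ge\ \frac1{4\ell}\sum_{j=0}^{\ell-1}\theta^j\ \gtrsim\ \frac{\min\{\ell,\,1/(1-\theta)\}}{\ell}\ \gtrsim\ \frac w\tau.$$

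(b) Let $\chi_i(y,z)$ be the characteristic function of $(N_i,N_i')$. Then $1-|\chi_i|^2$ is a sum of nonnegative terms, one for each pair of distinct outcomes. Each term is twice the product of the two probabilities, times $h$ of the phase difference.

We have $(r_i-J_i)(q_i-J_i)\ge r_iq_i-J_i$. Also $1-2J_i\ge\frac12$, because $J_i\le r_iq_i\le\frac14$. Hence
$$|\chi_i|^2\le1-2(r_iq_i-J_i)\,h(y+z)-J_i\,h(y)-J_i\,h(z),$$
and so
$$\prod_i|\chi_i|\le\exp\Big(-(V-J)\,h(y+z)-\tfrac J2\,h(y)-\tfrac J2\,h(z)\Big).$$

One of the nonnegative numbers $V-J$ and $J/2$ is at least $V/3$. Accordingly, keep either the first or the third term of the exponent, together with the middle term. For $(y,z)$ uniform on the torus, $(y,y+z)$ is also uniform. Fourier inversion and the integral bound in (5) finish the proof. ∎

### B.2 The Lower Bound

Let $\Phi(z)=\|\mathbf\Omega^{1/2}\mathbf\Lambda^z\|_{1/z}$ for $z>0$. Hölder's inequality for Schatten norms holds for all positive exponents, by Horn's singular value inequalities [7, Section 3.3]. It gives
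$$\Phi\Big(\frac{y+z}2\Big)^2=\big\|\mathbf\Omega^{1/2}\mathbf\Lambda^{y}\cdot\mathbf\Lambda^{z}\mathbf\Omega^{1/2}\big\|_{1/(y+z)}\le\Phi(y)\,\Phi(z).$$
Taking $(y,z)=(\frac14,\frac34)$ and $(y,z)=(\frac12,1)$ and combining the results, we get $\Phi(\frac12)^3\le\Phi(\frac14)^2\,\Phi(1)$. Moreover,
$$\Phi(\tfrac12)^2=\mathbb E\,\omega(N),\qquad \Phi(\tfrac14)^4=\mathrm{tr}\big(\mathbf\Omega\mathbf\Lambda^{1/2}\mathbf\Omega\mathbf\Lambda^{1/2}\big)=\mathbb E[\omega(N)\,\omega(N')].$$
The first inequality of (2) now yields
$$\mathrm{OPT}\ \ge\ Z\,\Phi(1)^2\ \ge\ Z\,\frac{(\mathbb E\,\omega(N))^3}{\mathbb E[\omega(N)\,\omega(N')]}.\tag{6}$$

By (2) and Lemma 4(a), $\mathrm{OPT}\gtrsim Zw^2/\tau^2$. If $w=\tau$, this already gives $\mathrm{OPT}\gtrsim Zws/\tau^2$, because $J\le V$.

Otherwise $w=\sum_j\omega(j)$, and Lemma 4(b) bounds the denominator in (6) by a constant times $w^2/(\tau\sqrt{1+J})$. Hence $\mathrm{OPT}\gtrsim Zw\sqrt{1+J}/\tau^2$. Averaging the two bounds again gives $\mathrm{OPT}\gtrsim Zws/\tau^2$.

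### B.3 The Upper Bound

If $\tau\le20s$, then (4) and Lemma 4(a) give $\mathrm{TP}\lesssim Zw/\tau\lesssim Zws/\tau^2$.

So suppose $\tau>20s$. Then $\theta<1$, $w=1/(1-\theta)$, $\mathbb EN=k$ and $V\ge399+400J$. We bound the loss and the privacy cost of the second candidate before it is normalized.

**The variance of $N+K$.** Let $\Delta_i=N_i+K_i-1$ and $\Delta=\sum_i\Delta_i$. From the joint law,
$$\mathbb E\Delta_i^2=r_i+\phi_i^T\mathbf\Lambda_i\phi_i-2\big(\mathbf e_0^T\mathbf\Lambda_i^{1/2}\phi_i\big)^2.$$
For a light attribute this is $a_i-r_i\le8J_i$, by Lemma 2. For a rigid attribute it is $2J_i$. For the remaining attributes it is $r_i\le100J_i$. Thus $\mathrm{Var}\,\Delta\le100J$.

**Loss.** Since $K-\mathbb EK=(\Delta-\mathbb E\Delta)+(k-N)$,
$$\frac1{f(K)}\le1+\frac{2(k-N)^2}{s^2}+\frac{2(\Delta-\mathbb E\Delta)^2}{s^2}.$$
By (5),
$$\mathbb E[\omega(N)(k-N)^2]\ \lesssim\ \tau^{-1}\sum_{j\ge0}j^2\theta^j\ \lesssim\ w^3/\tau.$$

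For the last term, split the attributes into two groups that each contribute at least $V/3$ to $V$. This is possible because each $r_iq_i\le\frac14$. Write $\Delta-\mathbb E\Delta=U_1+U_2$ for the centered sums over the two groups.

Conditionally on all variables of one group, (5) applied to the other group shows that the expectation of $\omega(N)$ is $\lesssim w/\tau$. Therefore
$$\mathbb E[\omega(N)(\Delta-\mathbb E\Delta)^2]\ \le\ 2\,\mathbb E[\omega(N)(U_1^2+U_2^2)]\ \lesssim\ \frac w\tau\,\mathrm{Var}\,\Delta\ \lesssim\ \frac{wJ}\tau.$$
Since $w^2\le s^2$ and $J\le s^2$, Theorem 2 shows that the loss is $\lesssim Zw/\tau$.

**Privacy cost.** Fix a record $x$ and let $\kappa_i=(\phi_i^T\mathbf B_i\mathbf e_{x_i})^2$. For a light attribute, $\kappa_i=a_i=\mathbb EK_i$.

For a rigid attribute, $(\mathbf e_0^T\psi_i)^2=1-J_i/r_i\ge0.99$ and $a_i\le r_i+2J_i/r_i\le0.27$. Splitting $\mathbf e_0$ into its parts along and orthogonal to $\psi_i$ gives
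$$\kappa_i\le\big(\sqrt{0.27}+0.1\big)^2<\tfrac12.$$

Define
$$V_L=\sum_{\text{light}}a_i(1-a_i),\qquad \mu=\sum_{\text{rigid}}r_i,\qquad \mu_x=\sum_{\text{rigid}}\kappa_i.$$
Then $\mathbb EK-\mathbb EK^x=\mu-\mu_x$ and $V_L+\mu_x/2\le\mathrm{Var}\,K^x\le V_L+\mu_x$.

Light attributes satisfy $r_iq_i\le a_i(1-a_i)+8J_i$, and heavy ones satisfy $r_iq_i\le r_i$. Hence $V\le V_L+\mu+100J$, which implies $V_L+\mu\ge V/2$. There are two cases.

*Case 1: $V_L+\mu_x\ge V/4$.* Then $\mathrm{Var}\,K^x\ge V/8$. By (5), $\mathbb Ef(K^x)\lesssim\tau^{-1}\sum_jf(j)\lesssim s/\tau$.

*Case 2: $V_L+\mu_x<V/4$.* Then $\mu-\mu_x\ge V/4$ and $\mathrm{Var}\,K^x\le V/4$. By Chebyshev's inequality, the event $|K^x-\mathbb EK|\le V/8$ has probability at most $16/V$. Outside this event, $f(K^x)\le4s/V$, because $1+y^2\ge2|y|$. So $\mathbb Ef(K^x)\le20s/V\lesssim s/\tau$.

Normalization multiplies the loss by $\max_x\mathbb Ef(K^x)$, so $\mathrm{TP}\lesssim Zws/\tau^2$. Together with Section B.2 and $\mathrm{OPT}\le\mathrm{TP}$, this proves the first formula of Theorem 3.

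For the $k$-way workload we have $w=1$. Multiplying the inequalities of Lemma 2(1) over $i$ gives
$$Z=\min_{u>0}\ u^{-k}\prod_ig_i(u)^2.\tag{7}$$
This proves the second formula. ∎

## Appendix C. The Other Proofs for TiltedPlanner

**Proof of Lemma 1.** If $\mathbf Y=\mathbf L\mathbf B'$ and $\mathbf B'$ has privacy cost at most 1, then
$$\|\mathbf Y\mathbf D_p^{1/2}\|_1\le\|\mathbf L\|_F\,\|\mathbf B'\mathbf D_p^{1/2}\|_F\le\|\mathbf L\|_F.$$

Let $p$ maximize the left side, and call the maximum $\gamma'=\mathrm{tr}\,\mathbf C^{1/2}$. Every column $\mathbf y$ of $\mathbf Y$ lies in the range of $\mathbf C$. Otherwise, let $\mathbf y^\perp\neq\mathbf 0$ be its component orthogonal to that range. Moving mass $\varepsilon$ to this column gives a block triangular matrix with trace norm at least $\sqrt{1-\varepsilon}\,\gamma'+\sqrt\varepsilon\,\|\mathbf y^\perp\|$. This exceeds $\gamma'$ for small $\varepsilon$.

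The objective is therefore differentiable at $p$, with partial derivatives $\frac12\mathbf y^T(\mathbf C^{1/2})^\dagger\mathbf y$. Their average under $p$ is $\gamma'/2$. By optimality, each is at most $\gamma'/2$, with equality on the support of $p$. This proves part 3 with $\gamma'$ in place of $\gamma$. That factorization has loss $\gamma'^2$, so $\gamma=\gamma'$.

The function $\mathrm{tr}\,\mathbf C^{1/2}$ is strictly concave, so $\mathbf C$ is unique. Continuity follows from uniqueness and compactness of the simplex. ∎

**Proof of Lemma 2.** We drop the index $i$.

(1) Continuity follows from Lemma 1. So do the limits, because $\mathbf\Lambda$ is unchanged by rescaling $\mathbf Y$. As $t\to0$, only the top row of $\mathbf Y(t)$ survives. As $t\to\infty$, only the other rows of $\mathbf Y(t)/\sqrt t$ survive.

Next, $\mathbf Y(u)=\mathbf E\,\mathbf Y(t)$ with $\mathbf E=\mathbf P_0+\sqrt{u/t}\,\mathbf P_1$. Using the maximizer for $t$, and then the weighted AM–GM inequality,
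$$g(u)\ \ge\ g(t)\,\|\mathbf E\mathbf\Lambda\|_1\ \ge\ g(t)\big(r+q\sqrt{u/t}\big)\ \ge\ g(t)\,(u/t)^{q/2}.$$
Multiplying this by the same inequality with $u$ and $t$ exchanged shows that $q$ is nondecreasing.

(2) We have $g^2\mathbf\Lambda^2[0,0]=\mathbf C[0,0]=1$. Hence $r>0$, $\|\psi\|=1$ and $\psi^T\mathbf\Lambda\psi=a$. The top row of $\mathbf Y=g\mathbf\Lambda^{1/2}\mathbf B$ reads $\mathbf 1^T=g\sqrt r\,\psi^T\mathbf B$.

(3) Let $\lambda$ be a random eigenvalue of $\mathbf\Lambda$, chosen with probability equal to the squared length of the projection of $\mathbf e_0$ onto its eigenspace. Then $\mathbb E\lambda^z=\mathbf\Lambda^z[0,0]$ for $z>0$. Thus
$$r=\mathbb E\lambda,\qquad J=\mathrm{Var}\sqrt\lambda,\qquad a-r=\mathrm{Var}(\lambda)/r.$$

Since $\sqrt\lambda\ge\lambda$, we get $J\le r-r^2$. Also $J\le\mathbb E(\sqrt\lambda-\sqrt r)^2\le\mathrm{Var}(\lambda)/r$.

Finally, two distinct eigenvalues $\lambda,\lambda'$ sum to at most 1, so $(\lambda-\lambda')^2\le2(\sqrt\lambda-\sqrt{\lambda'})^2$. Taking expectations over two independent copies gives $\mathrm{Var}\,\lambda\le2J$. ∎

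**Proof of Theorem 2.** The matrices $\mathbf\Pi_\beta=\bigotimes_i\mathbf\Pi_{i,\beta_i}$ are mutually orthogonal projections that sum to $\mathbf I$. They satisfy
$$\|\mathbf\Omega^{1/2}\mathbf\Lambda^{1/2}\mathbf\Pi_\beta\|_F^2=\mathbb E\big[\omega(N)\,\mathbb 1\{K_i=\beta_i\text{ for all }i\}\big].$$
This vanishes whenever $f(\sum_i\beta_i)=0$, so (1) gives unbiasedness. Dividing by $f(\sum_i\beta_i)$ and summing over $\beta$ gives the loss.

For a record $x$, let $\mathbf b_i=\mathbf B_i\mathbf e_{x_i}$. The squared norm of its column in the strategy is
$$\sum_\beta f\Big(\sum_i\beta_i\Big)\prod_i\|\mathbf\Pi_{i,\beta_i}\mathbf b_i\|^2.$$
Since $\|\mathbf\Pi_{i,0}\mathbf b_i\|^2\le1-(\phi_i^T\mathbf b_i)^2$, this is at most $\mathbb Ef(K^x)$. ∎

**Proof of Theorem 4.** Let $T$ be empty for the first candidate, and the set of heavy attributes for the second. Heavy attributes have $q_i>\frac34$, and $\sum_iq_i\le k$. Hence $|T|\le4k/3$.

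Outside $T$ we have $\phi_i=\psi_i$. The measurement therefore splits into orthogonal blocks, indexed by the set $A$ of attributes outside $T$ on which $\mathbf{Sub}_i$ is applied. Block $A$ is a function of the marginal on $A\cup T$. By (3), only blocks with $|A|\le k$ are used. There are at most $2^k\binom dk\le size$ of them.

Over any set of at most $7k/3$ attributes, the product of the numbers $\max\{m_i,n_i\}$ is at most the $7/3$ power of the product of the $k$ largest ones. Also $m_i+1\le\max\{m_i,n_i\}^2$. So each block, and its contribution to each $\mathbf Q_S$, is an explicit matrix of polynomial size.

The laws of $(N,K)$ and $K^x$ are computed by convolution. The latter depends only on the values of $x$ on $T$, so the normalization also takes polynomial time. ∎

## Appendix D. Proofs for the Accuracy Crossover

All attributes are now identical. We write $g,r,q,a$ for the common values, $J_1=J/d$, and $b=b(d,k)$. At the chosen tilt, $q=k/d$. Constants in this section may depend on $\mathbf W$.

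**Lemma 5.** *As $t\to0$, $\ g=1+\gamma_*\sqrt t+O(t)$ and $q=\gamma_*\sqrt t+O(t)$. For all $t>0$, $\ a-r=O(q^2)$ and $J_1\asymp_{\mathbf W}q^2r$.*

*Proof.* Rotate the columns of $\mathbf Y\mathbf D_p^{1/2}$ so that $\sqrt p$ becomes the first basis vector. The result is
$$\begin{bmatrix}1&\mathbf 0\\ \sqrt t\,\mathbf Wp&\sqrt t\,\mathbf H\end{bmatrix},\qquad \mathbf H\mathbf H^T=\mathrm{Cov}_p.$$
Its trace norm lies between $1+\sqrt t\,\|\mathbf H\|_1$ and $\sqrt{1+t\|\mathbf Wp\|^2}+\sqrt t\,\|\mathbf H\|_1$. Maximizing over $p$ gives the expansion of $g$.

Let $\xi=g\lambda$, with $\lambda$ as in the proof of Lemma 2. Then $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=\|\mathbf C\mathbf e_0\|^2=1+O(t)$. Hence
$$2-2gr=\mathbb E(\xi-1)^2\le\mathbb E(\xi^2-1)^2=O(t).$$
So $gr=1-O(t)$. This gives the expansion of $q$, and also $a-r=(1-g^2r^2)/(g^2r)=O(t)$.

Choose $\mathbf z$ with $\mathbf z^T\mathbf W=\mathbf 1^T$. The vector $(\sqrt t,-\mathbf z)$ lies in the kernel of $\mathbf\Lambda$. By Cauchy–Schwarz, $(\mathbb E\sqrt\lambda)^2\le r\Pr[\lambda\ne0]$. Therefore
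$$J_1\ \ge\ r\Pr[\lambda=0]\ \ge\ \frac{rt}{t+\|\mathbf z\|^2}.$$

Lemma 2 gives $J_1\le\min\{a-r,\,r\}$. For $t$ below some small $t_0$, the remaining claims follow from $q^2\asymp_{\mathbf W}t$. For $t\ge t_0$, they follow from $q\ge q(t_0)>0$. ∎

**Proof of Theorem 5.** Theorem 1 gives $\mathrm{KRON}\le Zb$.

Conversely, take any product strategy that supports the workload, and scale each factor to privacy cost 1. Let $\ell_i$ and $v_i$ be the losses of factor $i$ on $\mathbf W$ and on $\mathbf 1^T$. For every $u>0$, Lemma 2 gives
$$v_i+u\ell_i\ \ge\ g(u)^2\ \ge\ (u/t)^qg(t)^2.$$
Taking $u=qv_i/(r\ell_i)$ yields $\ell_i^qv_i^r\ge q^qr^rt^{-q}g(t)^2$. By AM–GM, the total loss satisfies
$$\sum_{|A|=k}\ \prod_{i\in A}\ell_i\prod_{i\notin A}v_i\ \ge\ \binom dk\prod_i\ell_i^qv_i^r\ \ge\ Zb.$$

(1) By Lemma 4(a) and Theorem 3, $\mathrm{KRON}/\mathrm{OPT}\asymp\sqrt{1+V}/(1+\sqrt J)$. Here $V=k(d-k)/d$, and Lemma 5 gives $J\asymp_{\mathbf W}k^2(d-k)/d^2$. For $k\le d/2$, the ratio has order $\sqrt k/(1+k/\sqrt d)$. For $k>d/2$, it has order 1.

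(2) The lower bound is (2). For the upper bound we use the first candidate. Put $\varepsilon=d(a-r)$, which is $O(k^2/d)$ by Lemma 5.

The pair $(N_i,K_i)$ equals $(0,1)$, $(1,1)$ and $(1,0)$ with probabilities $r$, $a-r$ and $1-a$. Since $1-a\le q$ and $k$ is the mode of $N$, every $j$ satisfies
$$\Pr[K=d-j]\le(a/r)^d\Pr[N=j]\le e^{\varepsilon/r}\,b.$$

Given $N=k$, the variable $N+K-d$ is binomial with mean $\varepsilon$. It equals $j$ with probability at most $\varepsilon^j/j!$. By (4) and Bayes' rule,
$$\mathrm{TP}\ \le\ Zb\Big(\sum_j\sqrt{\Pr[K=j]\,\Pr[K=j\mid N=k]}\Big)^2\ \le\ Zb^2e^{\varepsilon/r}\Big(\sum_{j\ge0}\sqrt{\varepsilon^j/j!}\Big)^2.$$
For $k\le\sqrt d$ we have $\varepsilon=O(1)$ and $r\ge\frac12$. The right side is then $Zb^2(1+O(\sqrt\varepsilon))$.

(3) Lemma 5 gives $\sqrt t\sim k/(d\gamma_*)$ and $g^{2d}\to e^{2k}$. So $Z\sim(ed\gamma_*/k)^{2k}$. Since $b\to k^ke^{-k}/k!$, both claims follow from part 2. ∎

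**Proof of Lemma 3.** We use the privacy and variance formulas of [5, Sections 7.3 and 7.4]. In ResidualPlanner+, each whitened subtraction matrix is a strategy for $\mathbf W_\circ$ with rows orthogonal to $\mathbf 1$. Let $\beta_i$ be its privacy cost and $\ell_i$ its loss. Then $\beta_i\ell_i\ge\gamma_\circ^2$. Equality holds when the strategy replacement consists of $\mathbf 1^T$ and the strategy of Lemma 1 for $\mathbf W_\circ$.

With noise scales $\sigma_A^2$, the overall privacy cost and loss are
$$\sum_{|A|\le k}\sigma_A^{-2}\prod_{i\in A}\beta_i\qquad\text{and}\qquad\sum_{|A|\le k}\sigma_A^2\binom{d-|A|}{k-|A|}\nu^{2(k-|A|)}\prod_{i\in A}\ell_i.$$
The first sum is exact because a single record attains all the $\beta_i$. Minimizing the product of the two sums by Cauchy–Schwarz gives the formula.

In QuerySmasher, the subworkload for $A$ has the same Gram matrix as $\binom{d-|A|}{k-|A|}^{1/2}\nu^{k-|A|}\mathbf W_\circ^{\otimes|A|}$. The overall loss is the square of the sum of the $\gamma$ values of these subworkloads [4, Algorithm 1]. Multiplicativity of $\gamma$ gives the same formula. ∎

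The next lemma shows that, for prefix sums, the uniform center is strictly suboptimal at every tilt.

**Lemma 6.** *Let $\mathbf W$ be the prefix-sum matrix on $n\ge3$ values. Then $\gamma_*<\gamma_\circ$. Moreover, for every $\eta\ge0$, the matrix $\mathbf Y=\left[\begin{smallmatrix}\sqrt\eta\,\mathbf 1^T\\ \mathbf W\end{smallmatrix}\right]$ satisfies $\gamma(\mathbf Y)<\sqrt{\eta+\nu^2}+\gamma_\circ$.*

*Proof.* **First claim.** Let $p$ attain $\gamma_*$, and put $\delta=\mathbf W(p-\mathbf 1/n)$. By Lemma 1,
$$\gamma_\circ\ \ge\ \mathrm{tr}\,(\mathrm{Cov}_p+\delta\delta^T)^{1/2}\ \ge\ \gamma_*.$$
Suppose equality holds. Then $\delta=\mathbf 0$, so $p$ is uniform and is a maximizer for $\mathbf W_\circ$. By Lemma 1(3), the matrix $(\mathbf W_\circ^T\mathbf W_\circ)^{1/2}$ has a constant diagonal.

However, $\mathbf W_\circ^T\mathbf W_\circ$ is the pseudo-inverse of the Laplacian of the path on $n$ vertices. For $1\le j<n$, that Laplacian has eigenvalue $4\sin^2\frac{\pi j}{2n}$ with unit eigenvector $\sqrt{2/n}\,\cos\frac{\pi j(x-1/2)}n$. So the first diagonal entry of the square root exceeds the average diagonal entry by
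$$\frac1n\sum_{j=1}^{n-1}\frac{\cos(\pi j/n)}{2\sin(\pi j/2n)}.$$
Pairing $j$ with $n-j$ shows that this is positive for $n\ge3$, a contradiction.

**Second claim.** Let $\mathbf B_\circ$ be the strategy of Lemma 1 for $\mathbf W_\circ$, so that $\mathbf B_\circ\mathbf 1=\mathbf 0$. Stacking $\sqrt\alpha\,\mathbf 1^T$ on $\sqrt{1-\alpha}\,\mathbf B_\circ$ gives a strategy for $\mathbf Y$ with privacy cost at most 1. Its loss is $(\eta+\nu^2)/\alpha+\gamma_\circ^2/(1-\alpha)$. For the best $\alpha\in(0,1)$, this equals $(\sqrt{\eta+\nu^2}+\gamma_\circ)^2$.

Suppose this strategy is optimal. Let $\mathbf X$ be its Gram matrix and let $\mathbf G=\mathbf Y^T\mathbf Y$. Both are positive definite, and $\mathbf X\mathbf 1=\alpha n\mathbf 1$. The loss $\mathrm{tr}(\mathbf G\mathbf X^{-1})$ is strictly convex in $\mathbf X$, so the optimal Gram matrix is unique. This has two consequences.

- Let $\mathbf R$ reverse the order of the attribute values. The matrix $\mathbf W_\circ\mathbf R$ equals $\mathbf W_\circ$ up to the signs and order of its rows, so $\mathbf B_\circ\mathbf R$ serves as well as $\mathbf B_\circ$. Hence $\mathbf R\mathbf X\mathbf R=\mathbf X$.
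- $\mathbf X$ is the Gram matrix of the strategy of Lemma 1 for $\mathbf Y$. Hence $\gamma(\mathbf Y)^2\,\mathbf X\mathbf D_p\mathbf X=\mathbf G$ for a maximizer $p$.

Now $\mathbf G[x,y]=\eta+n+1-\max\{x,y\}$. With $\mathbf v[x]=\frac{n+1}2-x$, we obtain
$$\gamma(\mathbf Y)^2\,\mathbf X(\mathbf D_p-\mathbf R\mathbf D_p\mathbf R)\mathbf X=\mathbf G-\mathbf R\mathbf G\mathbf R=\mathbf v\mathbf 1^T+\mathbf 1\mathbf v^T.$$
So the diagonal matrix $\mathbf D_p-\mathbf R\mathbf D_p\mathbf R$ has a nonzero entry, say at $x$. Comparing column spaces shows that $\mathbf X\mathbf e_x\in\mathrm{span}\{\mathbf 1,\mathbf v\}$.

Since $\mathbf R\mathbf v=-\mathbf v$ and $\mathbf R$ commutes with $\mathbf X$, the vector $\mathbf X(\mathbf e_x+\mathbf R\mathbf e_x)$ is a multiple of $\mathbf 1$. As $\mathbf X$ is invertible and has $\mathbf 1$ as an eigenvector, $\mathbf e_x+\mathbf R\mathbf e_x$ is itself a multiple of $\mathbf 1$. This is impossible for $n\ge3$. ∎

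**Proof of Theorem 6.** (1) For $u>0$, define
$$\hat g(u)=\sqrt{1+u\nu^2}+\sqrt u\,\gamma_\circ,\qquad \alpha=\frac{\sqrt u\,\gamma_\circ}{\hat g(u)},\qquad \beta=\frac{u\nu^2}{1+u\nu^2},\qquad \hat q(u)=\alpha+(1-\alpha)\beta.$$
The function $\hat q$ is continuous with limits 0 and 1, so we can choose $u$ with $\hat q(u)=k/d$. Lemma 3 can be rewritten as
$$\sqrt{\mathrm{RP}}=u^{-k/2}\hat g(u)^d\sum_j\Pr[\mathrm{Bin}(d,\alpha)=j]\,\sqrt{\Pr[\mathrm{Bin}(d-j,\beta)=k-j]}.$$
Removing the square root from each term can only decrease the sum, and it leaves $\Pr[\mathrm{Bin}(d,\hat q)=k]=b$. Together with (7), this gives
$$\mathrm{RP}\ \ge\ Zb^2\big(\hat g(u)/g(u)\big)^{2d}.$$

By Lemma 6 with $\eta=1/u$, the continuous function $\ln(\hat g(u)/g(u))/\hat q(u)$ is positive on $(0,\infty)$. As $u\to0$, it tends to $1-\gamma_*/\gamma_\circ$ by Lemma 5. As $u\to\infty$, it tends to $\ln\frac{\nu+\gamma_\circ}{\gamma(\mathbf W)}$. Both limits are positive by Lemma 6.

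The function is therefore bounded below by some $c_n/2>0$. Since $d\,\hat q(u)=k$, we get $\mathrm{RP}\ge Zb^2e^{c_nk}$. The claim follows from $\mathrm{KRON}=Zb$ and $b\ge1/(e\sqrt k)$.

(2) The strict inequality is in Lemma 6. For fixed $k$, term $j$ in Lemma 3 has order $d^{(k+j)/2}$. So $\mathrm{RP}\sim\binom dk^2\gamma_\circ^{2k}$, and Theorem 5(3) gives both limits.

(3) For $n=3$, the columns of $\mathbf W$ form a right isosceles triangle with unit legs. By concavity and symmetry, it suffices to consider $p=(y,1-2y,y)$ with $0\le y\le\frac12$. Using axes along and perpendicular to the hypotenuse,
$$\gamma_*=\max_y\Big(\sqrt y+\sqrt{y(1-2y)}\Big),\qquad \gamma_\circ=\max_y\Big(\sqrt y+\sqrt{\tfrac29-\tfrac y3}\Big).$$
The maxima are at $y=\frac38$ and $y=\frac12$. They give $\gamma_*^2=\frac{27}{32}$ and $\gamma_\circ^2=\frac89$.

The logarithm of the second limit is $k\ln\frac{256}{243}-\ln\frac{e^kk!}{k^k}$. It vanishes at $k=0$. It is convex in $k$, because the increments $1-k\ln(1+1/k)$ of the subtracted term decrease. Its values at $k=56$ and $k=57$ are approximately $-0.015$ and $0.029$, which proves the claim. ∎
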